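# A short proof of the error bound for observer-based ARX controllers, with a corrected switching condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Encrypted data tolerate only a limited number of operations, which motivates replacing a dynamic controller by an auto-regressive model with exogenous inputs (ARX model). Hong, Song, Jeong, and Kim obtain such a model by truncating a stable observer form of a nonlinear controller. For a nominal closed loop that is bounded and stable under perturbations, they bound the resulting error by an induction on three coupled inequalities. This note replaces the induction by a four-sentence argument with the same constants: saturate the truncation error, and observe that the saturation never acts. One correction is necessary. The original proof takes the jump of the controller state at the switch to the ARX model to be zero, and a scalar example shows that the statement can fail otherwise. The theorem is proved here for every jump within the perturbation tolerance. This condition always holds for a zero initial controller state, and it holds for any initial state once the order is large enough.

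## 1. Introduction

A controller that runs on a remote computer exposes the plant's signals to whoever operates that computer. Encrypted control prevents this by evaluating the control law on homomorphically encrypted data (Kogiso and Fujita, 2015). Dynamic controllers are hard to treat in this way. Their state is updated indefinitely, whereas a ciphertext that is not refreshed typically supports only finitely many operations.

One remedy is to compute each control input from a finite window of past inputs and outputs. Exact representations of this kind are known for linear controllers (Teranishi et al., 2024; Lee et al., 2025) and for nonlinear controllers in an observable canonical form (Kim et al., 2021). Hong et al. (2025) require only a stable observer form, which they run from the zero state over the last $N$ samples. Their main result, Theorem 5, gives a condition on $N$ for the plant state to stay within $\epsilon$ of its nominal trajectory. Its proof, the only one we know of, has to deal with a circularity. The truncation error is small while the signals are bounded, and the signals are bounded while the truncation error is small. The authors resolve this by a strong induction that carries bounds on the error, the plant input, and the plant output together.

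This note removes the circularity by saturating the truncation error. The error is then small by definition, so the signals are bounded for all time at once. On bounded signals the saturation has no effect. Closed-loop stability and observer stability are each applied once, and no estimate is carried from one time step to the next.

The statement also needs a repair, since Theorem 5 of Hong et al. (2025) is false as printed for some nonzero initial controller states. Its proof treats the perturbation at the switching step as zero. We require only that this perturbation meet the same tolerance as all the others. This includes every case in which the original proof applies, and the tolerance cannot be enlarged by any constant factor.

The ingredients are known. The controller and the formula for its truncation error are due to Hong et al. (2025). For linear systems, Schlor and Allgöwer (2025, Section 4.4) write a truncated controller as the nominal one with a delayed correction, which is the viewpoint taken here. Cutting off a nonlinearity and then showing that the cut-off is inactive is a classical device in differential equations. In control, saturation outside a region of interest is familiar from Esfandiari and Khalil (1992) and Teel and Praly (1995). The contributions here are the use of this device to shorten the proof, and the correction.

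Section 2 fixes the setting, and Section 3 states and proves the theorem. Section 4 specializes it to linear systems, Section 5 gives the counterexample, and Section 6 concludes.

*Notation:* We write $\|\cdot\|$ for the infinity norm and its induced matrix norm. The map $\mathrm{sat}_\delta$ clips each component of a vector to $[-\delta,\delta]$. Class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero. A function $\beta(s,t)$ belongs to class $\mathcal{KL}$ if it is of class $\mathcal K$ in $s$ and decreases to zero in $t$. For a sequence $w$, the list of its terms with indices $a,\dots,b$ is $w_{a:b}$. For a map $f(x,v)$, the state reached from $x$ by applying $v_1,\dots,v_k$ in this order is $f^k(x;v_{1:k})$.

## 2. Problem Formulation

The setting is that of Hong et al. (2025). The plant and the given controller are

$$x_p(t+1)=f_p(x_p(t),u(t)),\qquad y(t)=h_p(x_p(t)),\qquad x_p(0)=x_{p,0},\tag{1}$$

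$$x_c(t+1)=f_c(x_c(t),y(t))+e_c(t),\qquad u(t)=h_c(x_c(t)),\qquad x_c(0)=x_{c,0},\tag{2}$$

where all signals are real vectors and $e_c$ is a perturbation. Put $w(t):=(y(t),u(t))$. A bar marks the nominal trajectory, obtained with $e_c\equiv0$.

Two standing assumptions are made. For some constant $M$,

$$\|(\bar x_c(t),\bar x_p(t),\bar w(t))\|\le M,\qquad\forall t\ge0.\tag{3}$$

For some $\gamma$ of class $\mathcal K$ and every sequence $e_c$,

$$\|(x_c(t)-\bar x_c(t),\;x_p(t)-\bar x_p(t),\;w(t)-\bar w(t))\|\le\gamma\Big(\max_{0\le\tau<t}\|e_c(\tau)\|\Big),\qquad\forall t\ge0,\tag{4}$$

where an empty maximum is zero.

An ARX controller (ARXC) of order $N\ge1$ runs the given controller for $N$ steps and then switches to a static function of the last $N$ samples:

$$u(t)=\begin{cases}\bar u(t),&t<N,\\ G_N(w_{t-N:t-1}),&t\ge N.\end{cases}\tag{5}$$

**Problem 1.** For a prescribed $\epsilon>0$, find an ARXC whose closed loop with (1) satisfies

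$$\|x_p(t)-\bar x_p(t)\|\le\epsilon,\qquad\forall t\ge0.\tag{6}$$

Fix $\delta>0$ with $\gamma(\delta)\le\epsilon$. Hong et al. (2025) take $\delta=\gamma^{-1}(\epsilon)$. With $W:=\{v:\|v\|\le M+\epsilon\}$, the assumptions (3) and (4) give, for every solution of (1) and (2),

$$\sup_{t\ge0}\|e_c(t)\|\le\delta\quad\Longrightarrow\quad\text{(6) holds, and } w(t)\in W\text{ for all }t\ge0.\tag{7}$$

## 3. Main Result

The plan is to write the ARXC as the controller (2) with a perturbation that is a function of the samples of $w$ alone. Such a function can be bounded on $W$ without reference to any trajectory. We use the observer hypothesis of Hong et al. (2025) unchanged.

**Assumption 2.** There are a continuous map $f_o$ and a function $\beta$ of class $\mathcal{KL}$ such that

$$f_o\big(x,(y,h_c(x))\big)=f_c(x,y),\tag{8a}$$

$$\|f_o^k(x;v_{1:k})-f_o^k(x';v_{1:k})\|\le\beta(\|x-x'\|,k)\tag{8b}$$

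for all $x$, $x'$, $y$, all $k\ge1$, and all $v_1,\dots,v_k\in W$. □

Their ARXC has the output $u(t)=h_c(x_c(t))$, where

$$x_c(t)=\begin{cases}\bar x_c(t),&t<N,\\ f_o^N(0;w_{t-N:t-1}),&t\ge N.\end{cases}\tag{9}$$

In closed loop, $w(t)=\bar w(t)$ for $t<N$. For $t\ge N$, (8a) and (9) give

$$f_c(x_c(t),y(t))=f_o(x_c(t),w(t))=f_o^N\big(f_o(0,w(t-N));\,w_{t-N+1:t}\big).$$

Subtracting $f_c(x_c(t),y(t))$ from $x_c(t+1)$, we see that the closed loop satisfies (1) and (2) with

$$e_c(t)=\begin{cases}0,&t<N-1,\\ J,&t=N-1,\\ D(w_{t-N:t}),&t\ge N.\end{cases}\tag{10}$$

Here the switching jump $J$, a constant vector, and the truncation error $D$ are

$$\begin{aligned}J&:=f_o^N(0;\bar w_{0:N-1})-\bar x_c(N),\\ D(v_{0:N})&:=f_o^N(0;v_{1:N})-f_o^N\big(f_o(0,v_0);v_{1:N}\big).\end{aligned}\tag{11}$$

Equations (1), (2), and (10) express each new state explicitly in terms of earlier ones. They therefore have exactly one solution, and this remains true with any other function in place of $D$.

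Let $r:=\max_{v\in W}\|f_o(0,v)\|$. The conditions on the order $N$ are

$$\beta(r,N)\le\delta,\tag{12a}$$

$$\|J\|\le\delta.\tag{12b}$$

The first is condition (13) of Hong et al. (2025). The second replaces the equality $e_c(N-1)=0$ used in their proof.

**Theorem 3.** Suppose that (3), (4), and Assumption 2 hold, and that $N$ satisfies (12a) and (12b). Then the closed loop of the plant (1) and the ARXC (9) satisfies (6). □

*Proof:* Solve (1), (2), and (10) with $\mathrm{sat}_\delta\circ D$ in place of $D$. By (12b) and the saturation, this solution has $\|e_c(t)\|\le\delta$ for all $t$, so by (7) it satisfies (6) and keeps $w(t)$ in $W$. For any $v_0,\dots,v_N\in W$, (8b) and (12a) give

$$\|D(v_{0:N})\|\le\beta(\|f_o(0,v_0)\|,N)\le\beta(r,N)\le\delta,$$

so the saturation never acts. The solution therefore also solves the unsaturated equations, whose only solution is the closed-loop trajectory of the ARXC. ■

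The saturation belongs to the proof only. The implemented controller is still (9), so no operation on encrypted data is added.

**Remark 4.** By (8a), $\bar x_c(N)=f_o^N(x_{c,0};\bar w_{0:N-1})$. Hence (3) and (8b) yield

$$\|J\|\le\beta(\|x_{c,0}\|,N).$$

Thus (12a) alone suffices whenever $\|x_{c,0}\|\le r$, and in particular when $x_{c,0}=0$. For an arbitrary initial state, both conditions follow from

$$\beta\big(\max\{r,\|x_{c,0}\|\},N\big)\le\delta.\tag{13}$$

This holds for all large $N$, so Problem 1 is solved under (3), (4), and Assumption 2 with no further restriction on $x_{c,0}$. □

**Remark 5.** The system analyzed in the proof of Hong et al. (2025) is (1), (2), and (10) with $0$ in place of $J$. The proof above uses nothing about $J$ except (12b). It therefore also establishes (6) for that system, for every $x_{c,0}$ and under (12a) alone. That system coincides with the closed loop of (9) exactly when $J=0$. □

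**Remark 6.** The jump can also be removed by design. Start each window in (9), and correspondingly in (11), from $x_{c,0}$ instead of $0$. Then $J=0$, and the same proof gives (6) under (12a) alone, now with $r=\max_{v\in W}\|f_o(x_{c,0},v)-x_{c,0}\|$. □

## 4. Linear System Case

For linear systems, condition (13) becomes explicit. Let

$$f_p(x_p,u)=Ax_p+Bu,\quad h_p(x_p)=Cx_p,\quad f_c(x_c,y)=Fx_c+Gy,\quad h_c(x_c)=Hx_c.$$

Suppose that the closed-loop matrix is Schur stable, and that $F-RH$ is Schur stable for some matrix $R$. Choose $M_{\mathsf{cl}},M_o\ge1$ and $\lambda_{\mathsf{cl}},\lambda_o\in(0,1)$ such that

$$\left\|\begin{bmatrix}A&BH\\GC&F\end{bmatrix}^t\right\|\le M_{\mathsf{cl}}\lambda_{\mathsf{cl}}^t,\qquad\|(F-RH)^t\|\le M_o\lambda_o^t,\qquad\forall t\ge0.$$

Put $c:=M_{\mathsf{cl}}\max\{1,\|C\|,\|H\|\}$. By the variation-of-constants formula, (3) and (4) hold with

$$M=c\,\|(x_{p,0},x_{c,0})\|,\qquad\gamma(s)=\frac{c\,s}{1-\lambda_{\mathsf{cl}}}.$$

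Assumption 2 holds with $f_o(x,(y,u))=(F-RH)x+Gy+Ru$ and $\beta(s,t)=M_o\lambda_o^ts$. For $t\ge N$, the ARXC (9) reads

$$x_c(t)=\sum_{k=1}^{N}(F-RH)^{k-1}\big(Gy(t-k)+Ru(t-k)\big).$$

**Corollary 7.** Under these two stability assumptions, the ARXC achieves (6) if

$$M_o\lambda_o^N\max\big\{(\|G\|+\|R\|)(M+\epsilon),\ \|x_{c,0}\|\big\}\le\frac{(1-\lambda_{\mathsf{cl}})\,\epsilon}{c}.\tag{14}$$

*Proof:* Since $r\le(\|G\|+\|R\|)(M+\epsilon)$, (14) implies (13) with $\delta=\gamma^{-1}(\epsilon)$. ■

If $\|G\|+\|R\|\ge1$, the second entry of the maximum is redundant, because $M\ge\|x_{c,0}\|$. In that case (14) is the condition in Corollary 7 of Hong et al. (2025).

## 5. Counterexample

We now show that (12b) cannot be omitted. For $\lambda>0$ and $g\ge0$ with $\lambda+g<1$, consider the scalar loop

$$\begin{aligned}x_p(t+1)&=u(t),& y(t)&=x_p(t),& x_{p,0}&=0,\\ x_c(t+1)&=\lambda x_c(t)+g\,y(t)+e_c(t),& u(t)&=x_c(t),& x_{c,0}&=1.\end{aligned}$$

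One step of this loop preserves the bound $\|(x_p,x_c)\|\le b$ whenever $|e_c|\le(1-\lambda-g)b$. By linearity, the same is true of the deviation from the nominal trajectory. Hence (3) and (4) hold with $M=1$ and $\gamma(s)=s/(1-\lambda-g)$. Assumption 2 holds with $f_o(x,(y,u))=\lambda x+gy$ and $\beta(s,t)=\lambda^ts$. Thus

$$r=g(1+\epsilon),\qquad\delta=\gamma^{-1}(\epsilon)=(1-\lambda-g)\epsilon.$$

Take $N=1$. The ARXC produces $u(1)=g\,y(0)=0$, whereas $\bar u(1)=\lambda$. Therefore

$$|J|=\lambda,\qquad|x_p(2)-\bar x_p(2)|=\lambda.$$

For $\lambda=1/2$, $g=1/10$, and $\epsilon=1/4$, we have $\beta(r,1)=1/16\le1/10=\delta$. All printed hypotheses of Theorem 5 of Hong et al. (2025) are met, yet the error at $t=2$ is $2\epsilon$.

Nor can (12b) be relaxed to $\|J\|\le\kappa\delta$ for a constant $\kappa>1$. Take $g=0$, so that (12a) holds trivially. Choose $\lambda$ small enough that $\kappa(1-\lambda)>1$, and let $\epsilon=\lambda/(\kappa(1-\lambda))$. Then $|J|=\kappa\delta$, while the error at $t=2$ is $\lambda>\epsilon$.

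## 6. Conclusion

Once the truncation error is saturated, the error bound for the observer-based ARX controller follows from one application of closed-loop stability and one of observer stability. The condition on the truncation error is exactly that of Hong et al. (2025). The jump at the switching step must meet the same tolerance, a requirement that is automatic for a zero initial controller state and cannot be dropped in general. Like the original theorem, the result concerns exact arithmetic and does not account for quantization or polynomial approximation.

## References

Esfandiari, F. and Khalil, H.K. (1992). Output feedback stabilization of fully linearizable systems. *International Journal of Control*, 56(5), 1007–1037.

Hong, D., Song, D., Jeong, M., and Kim, J. (2025). ARX-Implementation of encrypted nonlinear dynamic controllers using observer form. arXiv:2512.21244.

Kim, J., Farokhi, F., Shames, I., and Shim, H. (2021). Toward nonlinear dynamic control over encrypted data for infinite time horizon. arXiv:2110.06270.

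Kogiso, K. and Fujita, T. (2015). Cyber-security enhancement of networked control systems using homomorphic encryption. In *Proceedings of the 54th IEEE Conference on Decision and Control*, 6836–6843.

Lee, J., Lee, D., Kim, J., and Shim, H. (2025). Encrypted dynamic control exploiting limited number of multiplications and a method using RLWE-based cryptosystem. *IEEE Transactions on Systems, Man, and Cybernetics: Systems*, 55(1), 158–169.

Schlor, S. and Allgöwer, F. (2025). Comparison and performance analysis of dynamic encrypted control approaches. arXiv:2510.17333.

Teel, A. and Praly, L. (1995). Tools for semiglobal stabilization by partial state and output feedback. *SIAM Journal on Control and Optimization*, 33(5), 1443–1488.

Teranishi, K., Sadamoto, T., and Kogiso, K. (2024). Input-output history feedback controller for encrypted control with leveled fully homomorphic encryption. *IEEE Transactions on Control of Network Systems*, 11(1), 271–283.
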